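# Mobile Crowdsensing without Ground Truth: Near-Optimal Recruitment and Nonlinear Truth Discovery under Unknown Gaussian Scale Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile crowdsensing (MCS) platform must decide whom to recruit and how to combine their reports, without ever seeing the truth. We study this problem for independent, centered Gaussian errors with random scales, where each worker's scale has an arbitrary unknown distribution on $[0,1]$. Each recruited worker sends one report per round, prices are known, and the truth may change arbitrarily. The benchmark knows every error distribution and uses the best team with its minimax, generally nonlinear, aggregation rule. For squared error, $I$ workers, budget $B$, and any family of teams of $3$ to $K$ workers, we give a policy with regret $(K\log(2IB))^{O(K)}\sqrt{IB}$, plus a term independent of $I$ and $B$. For fixed $K$, the worst-case order $\sqrt{IB}$ cannot be improved even if the truth is revealed after every round. The restrictions on team size and loss both matter: with teams of two, or with absolute error on a family of two three-worker teams, every policy has worst-case regret $\Omega(B/\log^4B)$. Our policy is finite but not computationally efficient.**

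***Index Terms*—Mobile crowdsensing, truth discovery, combinatorial multi-armed bandit, Gaussian scale mixture, minimax regret.**

## I. Introduction

An MCS platform buys noisy readings of a changing quantity and publishes an estimate. Liu *et al.* [1] formulated its recruitment problem as a combinatorial multi-armed bandit (CMAB) coupled with truth discovery. In their model, the sensing error is Gaussian, its standard deviation is redrawn in every round from an unknown distribution, and Gaussian privacy noise is added. They summarize each distribution by its mean, which they estimate from repeated independent samples of the same worker. They leave teams of variable size to future work.

Random scales make the errors non-Gaussian, and the shape of their distribution can matter more than its variance. Consider three workers whose scale is $1$ with probability $p$ and $0$ otherwise. Their best average with fixed weights has mean squared error (MSE) $p/3$, while their median has MSE at most $9p^2$. Three steady Gaussian workers of variance $p^{3/2}$ look better individually. Yet their optimal MSE, $p^{3/2}/3$, is worse by an unbounded factor as $p\to0$.

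The natural benchmark is therefore a platform that knows all error distributions and optimizes the team and the aggregation rule together. We ask whether a platform that sees one report per worker, and no ground truth, can compete with it. There are three obstacles:

- The loss of a round is never observed.
- Recovering a worker's distribution from a team's reports is a severely ill-posed deconvolution problem.
- There may be $\binom IK$ teams, and the value of a team is not a sum of individual values.

### A. Contributions of This Work

The following results hold for independent Gaussian scale mixture errors with bounded scales.

- *Accuracy from disagreement:* In a team of at least three, the distribution of the disagreements determines the MSE of every translation-equivariant rule whose output lies between the smallest and largest report. For fixed team size, the dependence is Lipschitz up to logarithms of the target accuracy and of the smallest scale (Theorem 1).
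- *Near-optimal recruitment:* For known prices, squared error, and team sizes varying between $3$ and a fixed $K$, we attain regret $\sqrt{IB}$ up to logarithmic factors (Theorem 2). No lower bound on the scales is needed, and the errors need not have densities.
- *Matching limits:* The order $\sqrt{IB}$ is necessary even with ground-truth feedback. Without that feedback, teams of two, or the absolute error used in [1], can force almost linear regret (Theorem 3).

We do not treat the delays and strategic bids that are also studied in [1].

### B. Paper Organization

Section II reviews related work and Section III describes the system. Section IV analyzes accuracy and defines regret. Section V presents the policy, Section VI proves the regret bounds, and Section VII concludes.

## II. Related Work

Truth discovery methods for numerical data usually estimate one weight per source. Li *et al.* [2] alternate between weights and truths, and Meir *et al.* [3] use average proximity between workers. Estimating variances from differences between instruments goes back to Grubbs [4]. Compton and Valiant [5] and Han *et al.* [6] study a single common mean observed with unknown variances. These works do not involve recruitment.

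Kotlarski [7] showed that differences among three independent measurements identify their error distributions up to location, when the characteristic functions do not vanish. Estimation and inference from his identity are developed in [8], [9]. We use the identity, but never solve the deconvolution problem. Ignatiadis *et al.* [10] learn nonlinear rules for exchangeable replicates under very general noise by holding out one replicate. Their bound retains a data-splitting term that does not vanish with the sample size. Tachella *et al.* [11] handle an unknown noise level by constraining the estimator. For known Gaussian noise, Jiang and Zhang [12] control a decision loss by a distance between observable distributions, and Theorem 1 is in that spirit.

Bandit recruitment schemes such as [13] observe the quality of each recruited worker. Chen *et al.* [14] allow rewards that depend on the arms' entire distributions, but observe each arm's outcome, which here would amount to seeing the truth. Verma *et al.* [15] select sensors without labels in a classification setting. The logarithmic bound stated in [1] concerns different feedback and a different benchmark.

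To our knowledge, no earlier work attains $\sqrt{IB}$ regret against the best team and the best nonlinear rule when the error distributions are unknown and the truth is hidden. Our proofs borrow the determinant argument behind the eluder dimension [16], the girth argument for greedy spanners [17], moment matching [18], and the standard bandit change of measure [19].

## III. System Overview

There are $I$ workers and a known family $\mathcal S$ of feasible teams. Unless stated otherwise, $3\le |S|\le K\le I$ for all $S\in\mathcal S$. Team $S$ has a known price $c(S)\in[1,c_{\max}]$ per round, and the budget is $B\ge1$.

In round $t$, the platform chooses $S_t\in\mathcal S$, pays for it, and receives one report from each member. It publishes an estimate $\hat\theta_t$ of the truth $\theta_t\in\mathbb R$. Its utility, which it does not observe, is $R-(\hat\theta_t-\theta_t)^2$, where $R\ge0$ is a known income. The campaign ends when the chosen team is unaffordable, so it has at most $B$ rounds. The sequence $(\theta_t)$ is arbitrary.

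Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$\lambda=\lceil 10\ln(2IB)\rceil .$$
We write $a\lesssim b$ for $a\le(K\lambda)^{CK}b$, and TV for total variation distance.

## IV. Design Details and Problem Formulation

### A. Data Collection

A recruited worker $j$ reports
$$X_j=\theta_t+\varepsilon_j,\qquad \varepsilon_j=\xi_jZ_j,\qquad Z_j\sim N(0,1),\qquad \xi_j\sim G_j. \tag{1}$$
All these random variables are independent across workers and rounds, and $\xi_j$ is independent of $Z_j$. The *model* $P=(G_1,\dots,G_I)$ consists of arbitrary unknown distributions on $[0,1]$. After a choice of units, this covers the error model of [1] with one sample per round, since the privacy variance can be included in $\xi_j^2$.

The *disagreement* $Y$ of a team is its report vector modulo constant vectors. It does not depend on $\theta_t$.

Our platform will *dither* each report by adding independent $N(0,e^{-2\lambda})$ noise. Let $\mathcal G$ be the set of scale distributions on $[e^{-\lambda},2]$. The dithered reports follow (1) with a model $P'\in\mathcal G^I$.

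### B. Truth Discovery

We label the members of a team $1,2,\dots$ when convenient.

*Definition 1 (Rules):* A *rule* for $S$ is a measurable map $\delta:\mathbb R^S\to\mathbb R$ with $\delta(x+a\mathbf 1)=\delta(x)+a$. It is *proper* if $\min_jx_j\le\delta(x)\le\max_jx_j$. Its MSE and the optimal MSE are
$$\mathcal E_P(\delta)=\mathbb E_P\,\delta(\varepsilon)^2,\qquad V_P(S)=\inf_\delta\mathcal E_P(\delta).$$

The infimum is attained by Pitman's rule [20], $\delta_{P,S}(X)=X_1-\mathbb E_P[\varepsilon_1\mid Y]$. Given the scales, the precision-weighted mean of the errors is centered and independent of $Y$; if a scale vanishes, that worker takes all the weight. Hence $\delta_{P,S}$ is a posterior average of weighted means, and is proper.

The next lemma is the classical argument of Girshick and Savage [21]. It shows that $V_P(S)$ is the minimax MSE among all estimators.

*Lemma 1:* Let $\varepsilon$ be any error vector with finite second moments, and let $\theta$ be independent and uniform on $[-\Theta,\Theta]$. Let $\ell$ be squared or absolute loss, and let $V$ be the least expected loss of a rule. As $\Theta\to\infty$:

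(a) Every estimator has expected loss at least $V-o(1)$, uniformly.

(b) For two such error laws, the TV between the reports is at most the TV between the disagreements plus $o(1)$.

*Proof:* Write the estimator as $X_1+h(X_1,Y)$ and put $r=\sqrt\Theta$. Substituting $x=\theta+\varepsilon_1$ shows that its expected loss is at least
$$\frac1{2\Theta}\int_{|x|\le\Theta-r}\mathbb E\big[\ell(\varepsilon_1+h(x,Y));\,|\varepsilon_1|\le r\big]\,dx .$$
Clipping $h$ to $[-r,r]$ can only reduce the integrand. After clipping, the integrand is at least $V-\mathbb E[\ell(2\varepsilon_1);|\varepsilon_1|>r]$. This proves (a). For (b), the law of $(Y,X_1)$ is within TV $\mathbb E|\varepsilon_1|/(2\Theta)$ of the law of $(Y,\theta)$. ∎

Dithering costs almost nothing, even if the scales have atoms at zero.

*Lemma 2:* $0\le V_{P'}(S)-V_P(S)\lesssim e^{-\lambda/4}$.

*Proof:* Averaging a rule over the dither gives the first inequality, by Jensen's inequality.

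Put $r=e^{-\lambda/4}$, so the dithered errors are $\varepsilon'=\varepsilon+r^4Z'$ with $Z'$ standard Gaussian. Call a pair of reports *close* if they differ by at most $r$. Consider the rule that outputs the first report of the first close pair if one exists, and otherwise applies $\delta=\delta_{P,S}$. We bound its MSE conditionally on the scales $\xi$.

Let $T=\varepsilon'_j-\varepsilon'_k$ have standard deviation $s\le2$. Then $\varepsilon'_j=aT+T'$, where $|a|\le1$ and $T'$ is centered, independent of $T$, and of variance at most $s^2$. Hence
$$\mathbb E[\varepsilon_j'^2;|T|\le r]\le r^2+s^2(r/s)\le3r .$$
So the event that a close pair exists contributes at most $3K^2r$.

Suppose two scales are at most $r^2$. By Chebyshev's inequality, there is no close pair with probability at most $4r^2$. Since $\delta$ is proper, Cauchy–Schwarz bounds the contribution of that event by $\lesssim r$.

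Otherwise all scales exceed $r^2$, except possibly one, say $\xi_1$. Put $\varepsilon''=\varepsilon+r^4(Z'-Z'_1\mathbf 1)$, so that $\delta(\varepsilon')=\delta(\varepsilon'')+r^4Z'_1$. Only coordinates of standard deviation above $r^2$ are shifted, so the laws of $\varepsilon''$ and $\varepsilon$ are within TV $2Kr^2$. The fourth moments of $\delta(\varepsilon'')$ and $\delta(\varepsilon)$ are at most $CK$. By Cauchy–Schwarz, $\mathbb E[\delta(\varepsilon')^2\mid\xi]-\mathbb E[\delta(\varepsilon)^2\mid\xi]\lesssim r$. Averaging over $\xi$ completes the proof. ∎

### C. Accuracy Analysis

For a scale distribution in $\mathcal G$, the error has characteristic function $\varphi(\omega)=\mathbb E e^{-\xi^2\omega^2/2}$. This function is even, positive, and decreasing in $|\omega|$. It is entire, and on the real line it satisfies $|\varphi'|\le2$ and
$$\varphi(\omega)\le\exp(-e^{-2\lambda}\omega^2/2). \tag{2}$$

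*Lemma 3:* For real $\omega$, the following hold.

(a) $|\varphi'(\omega)|\le3\varphi(\omega)\sqrt{\ln(1/\varphi(\omega))}\le 3\sqrt{\varphi(\omega)}$.

(b) $|\varphi^{(m)}(\omega)|\le(Cm)^m(1+|\omega|)^{-m}$ for $m\ge1$.

(c) If $z\in\mathbb C$ and $|z-\omega|\le(1+|\omega|)/(200\lambda)$, then $|\varphi(z)-\varphi(\omega)|\le\frac12(\varphi(\omega)+e^{-3\lambda})$.

*Proof:* (a) The function $g(s)=-\ln\mathbb Ee^{-s\xi^2}$ is concave, with $g(0)=0$ and $0\le g'\le4$. At $s=\omega^2/2$, we have $(\varphi'/\varphi)^2=2sg'(s)^2\le8sg'(s)\le8g(s)$.

(b) Consider the disc $|z-\omega|\le(1+|\omega|)/4$. On it, $\operatorname{Re}z^2\ge0$ if $|\omega|\ge1$, and $|z|\le3/2$ otherwise. So $|\varphi(z)|\le C$, and Cauchy's estimate applies.

(c) Put $y=\xi^2\omega^2/2$. Then $\xi^2|z^2-\omega^2|/2\le0.03(y+2)/\lambda$, so
$$|e^{-\xi^2z^2/2}-e^{-y}|\le e^{-y}\big(e^{0.03(y+2)/\lambda}-1\big).$$
This is at most $e^{-y}/2$ if $y\le8\lambda$, and at most $e^{-y/2}\le e^{-3\lambda}/2$ otherwise. Take expectations. ∎

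For a team $S$, define
$$H_S=\Big\{u\in\mathbb R^S:\sum_ju_j=0\Big\},\qquad\Phi_P(u)=\prod_{j\in S}\varphi_j(u_j).$$
The restriction of $\Phi_P$ to $H_S$ is the characteristic function of $Y$.

*Definition 2 (Observable Distance):* $d_S(P,Q)=\sup_{u\in H_S}|\Phi_P(u)-\Phi_Q(u)|$.

If $F$ is the Fourier transform on $H_S$ of a complex measure on disagreements, let $\|F\|_*$ be the total variation norm of that measure. This norm does not depend on the choice of linear coordinates. Direct Fourier inversion would bound it with a loss polynomial in the smallest scale. A dyadic decomposition reduces the loss to logarithms.

*Lemma 4:* Let $P,Q\in\mathcal G^I$. Let $F$ be the restriction to $H_S$ of $\Phi_P-\Phi_Q$ or of $\partial_1(\Phi_P-\Phi_Q)$. Then $\|F\|_*\lesssim\sup|F|+e^{-\lambda}$.

*Proof:* Fix a standard even Gevrey cutoff $\chi:\mathbb R\to[0,1]$. It equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(m)}|\le(Cm^2)^m$. Put $\chi_0=\chi$ and $\chi_l(\omega)=\chi(2^{-l}\omega)-\chi(2^{1-l}\omega)$ for $l\ge1$. Then $F$ is the sum of the pieces $F_{\mathbf l}=F\prod_j\chi_{l_j}(u_j)$.

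Fix $\mathbf l$, and let $l=l_k$ be its largest entry. Use the coordinates $y_j=2^{-l_j}u_j$ for $j\ne k$. The piece is supported in $[-2,2]^{|S|-1}$, and
$$2^{-l}u_k=-\sum_{j\ne k}2^{l_j-l}y_j$$
has coefficients of modulus at most one.

Let $f$ be $\varphi$ or $\varphi'$. By Lemma 3(b), the $m$-th derivative of $y\mapsto(\chi_if)(2^iy)$ is at most $(Cm^2)^m$, uniformly in $i$. Each $y_j$ enters only two factors of each product, so $|\partial_{y_j}^mF_{\mathbf l}|\le C^K(Cm^2)^m$. Integrating by parts, the inverse Fourier transform of $F_{\mathbf l}$ at $x$ has modulus at most
$$C^K\min\big\{\sup|F_{\mathbf l}|,\ (Cm^2/\|x\|_\infty)^m\big\}.$$
For $m\ge2K$, integrate this bound over $x$, splitting at $\|x\|_\infty=eCm^2$. This gives
$$\|F_{\mathbf l}\|_*\le(Cm^2)^K\big(\sup|F_{\mathbf l}|+e^{-m}\big).$$

Take $m=\lambda+2K+l$. At most $(l+1)^K$ pieces have largest entry $l$. The pieces with $l\le4\lambda$ therefore contribute $\lesssim\sup|F|+e^{-\lambda}$. For $l>4\lambda$, we have $|u_k|\ge2^{l-1}$ on the support, so (2) and Lemma 3(a) give
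$$\sup|F_{\mathbf l}|\le C\exp(-e^{-2\lambda}4^{l}/16)\le Ce^{-\lambda-l}.$$
These pieces contribute $\lesssim e^{-\lambda}$ in total. ∎

*Theorem 1:* Let $P,Q\in\mathcal G^I$ and $3\le|S|\le K$. Every proper rule $\delta$ satisfies
$$|\mathcal E_P(\delta)-\mathcal E_Q(\delta)|\lesssim d_S(P,Q)+e^{-\lambda}.$$

*Proof:* Put $\eta=d_S(P,Q)+e^{-\lambda}$. Write $\Phi=\Phi_P$, and mark quantities of $Q$ with a tilde. Let $L=\max_j\varepsilon_j-\min_j\varepsilon_j$, which is a function of $Y$. Under either model, $\Pr\{L>10\sqrt\lambda\}\le2Ke^{-3\lambda}$. Apply Lemma 4 on $\{L\le10\sqrt\lambda\}$ and Cauchy–Schwarz on its complement. This gives
$$|\mathbb E_Pg(Y)-\mathbb E_Qg(Y)|\lesssim\eta\quad\text{whenever }|g|\le1+L^2. \tag{3}$$
Taking $g=(\varepsilon_j-\varepsilon_k)e^{\mathrm iu\cdot\varepsilon}$, we obtain
$$|(\partial_j-\partial_k)(\tilde\Phi-\Phi)|\lesssim\eta\quad\text{on }H_S. \tag{4}$$

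Write $\delta(\varepsilon)=\varepsilon_1+h(Y)$, where $|h|\le L$. The errors are independent and centered, so
$$\mathcal E_P(\delta)=\mathbb E_P[(\varepsilon_1-\varepsilon_2)(\varepsilon_1-\varepsilon_3)]+\mathbb E_Ph^2+2\,\mathbb E_P[\varepsilon_1h]. \tag{5}$$
The first two terms are controlled by (3). The third is an integral against the measure $\mathbb E_P[\varepsilon_1;Y\in\cdot\,]$, whose Fourier transform is $-\mathrm i\partial_1\Phi$. This derivative points out of $H_S$, so it is not directly observable.

Fix $u\in H_S$. Choose $\{j,k\}=\{1,2\}$ with $|u_j|\le|u_k|$, and put $\omega=u_j$. At the point $u^\circ=\omega(e_j-e_k)\in H_S$, define
$$m=\Phi(u^\circ)=\varphi_j(\omega)\varphi_k(\omega),\qquad a=(\partial_j-\partial_3)\Phi(u^\circ)=\varphi_j'(\omega)\varphi_k(\omega).$$
The last equality uses $\varphi_3'(0)=0$. Thus $r=a/m$ equals $\varphi_j'(\omega)/\varphi_j(\omega)$, which is Kotlarski's identity. It follows that
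$$\partial_j\tilde\Phi(u)-\partial_j\Phi(u)=\frac{\tilde\Phi(u)}{\tilde m}\big[(\tilde a-a)-r(\tilde m-m)\big]+r\big[\tilde\Phi(u)-\Phi(u)\big]. \tag{6}$$
Division by $\tilde m$ is what makes deconvolution unstable. Here it is harmless: we chose the worker with the lower frequency, so monotonicity gives $\tilde\Phi(u)\le\tilde m$.

If $\varphi_j(\omega)\ge e^{-\lambda}$, then $|r|\le3\sqrt\lambda$ by Lemma 3(a), and (6) has modulus $\lesssim\eta$ by (4). If $\tilde\varphi_j(\omega)\ge e^{-\lambda}$, exchange $P$ and $Q$. If neither holds, Lemma 3(a) bounds both derivatives by $3\sqrt\lambda e^{-\lambda}$.

Using (4) once more when $j=2$, we get $\sup_{H_S}|\partial_1(\tilde\Phi-\Phi)|\lesssim\eta$. Lemma 4 and the same truncation of $L$ now give $|\mathbb E_P[\varepsilon_1h]-\mathbb E_Q[\varepsilon_1h]|\lesssim\eta$. The theorem follows from (5). ∎

### D. Problem Formulation

A platform that knows $P$ can guarantee the following utility per unit of budget:
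$$\rho=\max_{S\in\mathcal S}\frac{R-V_P(S)}{c(S)}.$$
This benchmark uses the undithered reports.

*Definition 3 (Regret):* The regret of a policy is
$$\mathrm{Reg}(B)=B\rho-\mathbb E\sum_t\big[R-(\hat\theta_t-\theta_t)^2\big].$$
The *gap* of a team $S$ is $\rho\,c(S)-R+V_P(S)\ge0$.

## V. Recruitment and Truth Discovery Framework

The platform keeps a set of plausible models. It acts on the most optimistic one until the observed disagreements refute it. We call the rounds spent on one choice a *batch*.

### A. Testing a Model

Put $\Omega=e^{2\lambda}$. For each team, fix an $e^{-\lambda}$-net $\mathcal U_S$ of $H_S\cap[-\Omega,\Omega]^S$ in the maximum norm, with at most $e^{4K\lambda}$ points. Let $X^{(1)},\dots,X^{(n)}$ be the dithered report vectors of the current batch. Define
$$\hat d_n(Q)=\max_{u\in\mathcal U_S}\Big|\frac1n\sum_{i=1}^n\cos(u\cdot X^{(i)})-\Phi_Q(u)\Big|,\qquad\beta_n=5\sqrt{K\lambda/n}.$$

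*Lemma 5:* With probability at least $1-e^{-\lambda}$, after every round of every batch,
$$|\hat d_n(Q)-d_S(P',Q)|\le\beta_n\quad\text{for all }Q\in\mathcal G^I. \tag{7}$$

*Proof:* Draw all errors and dithers in advance, and condition on the history at the start of a batch. For $u\in H_S$, the cosines are independent with mean $\Phi_{P'}(u)$. By Hoeffding's inequality, their average deviates by more than $4\sqrt{K\lambda/n}$ with probability at most $2e^{-8K\lambda}$. Take a union bound over starting rounds, lengths, and net points.

Each $\Phi_Q$ is $2K$-Lipschitz, and is at most $e^{-\lambda}$ outside the cube by (2). Passing from the net to $H_S$ therefore costs at most $4Ke^{-\lambda}\le\sqrt{K\lambda/n}$. ∎

### B. The Policy

The characteristic functions of $\mathcal G$ are equicontinuous and uniformly small at infinity. Hence some finite $\mathcal G_0\subset\mathcal G$ approximates each of them uniformly within $e^{-\lambda}$. Put $\Gamma=C_1K^2\lambda^2$, where $C_1$ is a sufficiently large absolute constant.

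**Algorithm 1: Optimistic Recruitment until Refutation**

1. Set $\mathcal C=\mathcal G_0^I$.
2. Start a batch with a pair $(Q,S)\in\mathcal C\times\mathcal S$ that maximizes $(R-V_Q(S))/c(S)$.
3. In each round, stop if $S$ is unaffordable. Otherwise recruit $S$, dither its reports, and publish the value of $\delta_{Q,S}$ on them.
4. Complete the batch after the first round $n$ with $\hat d_n(Q)>(\Gamma+1)\beta_n$.
5. Delete from $\mathcal C$ every $Q'$ with $\hat d_n(Q')>2\beta_n$. Go to Step 1 if $\mathcal C$ is empty, and to Step 2 otherwise.

Some $P^\circ\in\mathcal G_0^I$ satisfies $d_S(P',P^\circ)\le Ke^{-\lambda}\le\beta_n$ for all $S$ and all $n\le B$. On the event (7), $P^\circ$ is never deleted, so $\mathcal C$ is never reset.

## VI. Performance Analysis

### A. Upper Bound on Regret

The main task is to show that the number of batches is nearly linear in $I$, however many teams there are. The usual proof keeps a confidence interval for each worker. That route is closed here, because a team's reports may say very little about an individual distribution (see Remark 2). We work instead with sums of logarithms of characteristic functions.

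In this subsection, $\varphi_j$ and $\Phi$ belong to $P'$. Write $\varphi^+=\varphi+e^{-3\lambda}$. For a model $Q\in\mathcal G^I$ with characteristic functions $\tilde\varphi_j$, put
$$f_j=\ln\tilde\varphi_j^+-\ln\varphi_j^+,\qquad\Sigma_Q(u)=\sum_{j\in S}f_j(u_j).$$
Each $f_j$ is even, vanishes at zero, and is bounded in modulus by $4\lambda$.

Fix $\beta\ge B^{-1/2}$, so that $\beta\ge2Ke^{-\lambda}$. Call $u\in H_S$ *visible* if $\Phi(u)\ge2\beta$. By (2), visible points lie in $[-\Omega,\Omega]^S$.

*Lemma 6:*

(a) If $d_S(P',Q)\le\beta$, then $\Phi|\Sigma_Q|\le3\beta$ at every visible point.

(b) If $\gamma\ge2\beta$ and $\Phi|\Sigma_Q|\le\gamma$ at every visible point, then $d_S(P',Q)\le6\gamma$.

*Proof:* (a) At a visible point, $|\tilde\Phi/\Phi-1|\le\beta/\Phi\le1/2$, so $|\ln(\tilde\Phi/\Phi)|\le2\beta/\Phi$. All factors of $\Phi$ and $\tilde\Phi$ are at least $\beta\ge e^{-\lambda}$. Hence $\Sigma_Q$ differs from $\ln(\tilde\Phi/\Phi)$ by at most $Ke^{-2\lambda}\le\beta$.

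(b) We may assume $\gamma<1$. Let $\Phi^+=\prod_j\varphi_j^+(u_j)$, and define $\tilde\Phi^+$ likewise. These exceed $\Phi$ and $\tilde\Phi$ by at most $2Ke^{-3\lambda}\le\gamma$, and $\tilde\Phi^+=\Phi^+e^{\Sigma_Q}$.

If $\Phi(u)\ge\gamma$, then $|\Sigma_Q|\le1$ and $\Phi^+\le2\Phi$. So $|\tilde\Phi^+-\Phi^+|\le4\gamma$, and $|\tilde\Phi-\Phi|\le5\gamma$.

If $\Phi(u)<\gamma$, choose $s\in(0,1)$ with $\Phi(su)=\gamma$. Monotonicity gives $\tilde\Phi(u)\le\tilde\Phi(su)\le6\gamma$. ∎

*Lemma 7:* On the event (7), there are at most $CI\lambda^5$ batches.

*Proof:* Consider the completed batches with lengths in $[2^l,2^{l+1})$. There are at most $\lambda$ such ranges, so it suffices to bound their number by $CI\lambda^4$. List their choices $(Q_p,S_p)$ in time order, and put $\beta=3\beta_{2^l}$. Steps 4 and 5 give
$$d_{S_p}(P',Q_p)>\Gamma\beta/5,\qquad d_{S_q}(P',Q_p)\le\beta\quad(q<p). \tag{8}$$
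Write $f^p_j$ for the functions associated with $Q_p$.

*Step 1: Splitting a team into individuals and pairs.* Let $u$ be visible, and let its *leader* $j$ be the first index maximizing $|u_j|$. Define
$$A_u(f)=f(u_j)-\sum_{k\ne j}f(u_k).$$
Then
$$\Sigma_Q(u)=A_u(f_j)+\sum_{k\ne j}(f_j+f_k)(u_k). \tag{9}$$
The term $(f_j+f_k)(u_k)$ is the value of $\Sigma_Q$ at $u_k(e_k-e_j)$. At that point $\Phi$ equals $\varphi_j(u_k)\varphi_k(u_k)$, which is at least $\Phi(u)$ because $j$ is the leader. So that point is visible too.

For $q<p$, Lemma 6(a), (8) and (9) therefore give two bounds. First, for distinct $j,k\in S_q$,
$$(\varphi_j\varphi_k)(\omega)\,|(f^p_j+f^p_k)(\omega)|\le3\beta\quad\text{whenever }(\varphi_j\varphi_k)(\omega)\ge2\beta. \tag{10}$$
Second, for every visible $u\in H_{S_q}$ with leader $j$,
$$\Phi(u)\,|A_u(f^p_j)|\le3K\beta. \tag{11}$$

On the other hand, Lemma 6(b) and (8) give a visible $u^p\in H_{S_p}$ with $\Phi(u^p)|\Sigma_{Q_p}(u^p)|>\Gamma\beta/30$. By (9), we can assign to batch $p$ a witness of one of two kinds.

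- An *individual witness* is the leader $j$ of $u^p$, with $\Phi(u^p)|A_{u^p}(f^p_j)|>\Gamma\beta/(30K)$.
- A *pair witness* is a pair $\{j,k\}\subset S_p$ and a frequency $\omega_p\in[0,\Omega]$, with $(\varphi_j\varphi_k)(\omega_p)\,|(f^p_j+f^p_k)(\omega_p)|>\Gamma\beta/(30K)$.

Cover $[0,\Omega]$ by consecutive *cells* $[b,b+h_b/2)$, starting at $b=0$, where $h_b=(1+b)/(200\lambda)$. There are at most $C\lambda^2$ cells. By Lemma 3(c), every law in $\mathcal G$ satisfies
$$|\varphi^+(z)/\varphi^+(b)-1|\le1/2\quad\text{for complex }|z-b|\le h_b. \tag{12}$$

*Step 2: Counting pair witnesses.* Classify a pair witness by the cell containing $\omega_p$, and by the power of two $w$ with $(\varphi_j\varphi_k)(\omega_p)\in[w,2w)$. Since $|f^p_j+f^p_k|\le8\lambda$, we have $w>\Gamma\beta/(480K\lambda)\ge20\beta$. So there are at most $C\lambda^3$ classes. Regard each class as a multigraph on the workers.

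Suppose one class contains an even cycle of length at most $\lambda$, where two parallel edges count as a cycle. Let $p$ be its latest edge. By (12), each $\varphi^+$ varies by a factor of at most $3$ on the cell. Every earlier edge $\{j,k\}$ therefore has
$$(\varphi_j\varphi_k)(\omega_p)\ge w/9-3e^{-3\lambda}\ge w/10\ge2\beta .$$
By (10), $|(f^p_j+f^p_k)(\omega_p)|\le30\beta/w$ on every earlier edge. On edge $p$, the same quantity exceeds $\Gamma\beta/(60Kw)$.

The alternating sum of $(f^p_j+f^p_k)(\omega_p)$ around an even cycle is zero. This forces $\Gamma<1800K\lambda$, a contradiction.

Now, a multigraph with at least $4I$ edges has a bipartite subgraph with at least $2I$ edges. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. Breadth-first search finds a cycle in it of length at most $2\log_2I+2\le\lambda$, and this cycle is even. So each class has fewer than $4I$ edges, and there are at most $CI\lambda^3$ pair witnesses.

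*Step 3: Counting individual witnesses.* Fix a worker $j$, and renumber the batches with individual witness $j$ as $p=1,2,\dots$.

By (12), $\ln\varphi^+$ is holomorphic and bounded by $4\lambda$ on each disc $|z-b|\le h_b$. On each cell, expand $f^p_j$ in powers of $(\omega-b)/h_b$ and keep the first $3\lambda$ terms. By Cauchy's estimate, the coefficients are at most $8\lambda$ in modulus and the error is at most $2e^{-\lambda}$. Collect the coefficients in a vector $g_p\in\mathbb R^d$, where $d\le C\lambda^3$.

On these piecewise polynomials, extended evenly, the functional $\Phi(u^p)A_{u^p}$ is the inner product with a vector $x_p$ satisfying $\|x_p\|_\infty\le K$. Put $a=4K\beta$. By (11) and the witness inequality,
$$|x_q\cdot g_p|\le a\quad(q<p),\qquad|x_p\cdot g_p|\ge\frac{\Gamma\beta}{60K}=\frac{\Gamma a}{240K^2}.$$

Let
$$M_p=\frac{a^2}{64\lambda^2d}\,\mathrm{Id}+\sum_{q<p}x_qx_q^\top .$$
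Then $g_p^\top M_pg_p\le pa^2$. By Cauchy–Schwarz,
$$x_p^\top M_p^{-1}x_p\ge\frac{\Gamma^2}{240^2K^4p}\ge1\quad\text{for }p\le p_0:=\big\lfloor(C_1/240)^2\lambda^4\big\rfloor .$$
So $\det M_{p+1}\ge2\det M_p$ for these $p$. If $p_0$ such batches existed, bounding the determinant by the trace would give
$$2^{p_0}\le\big(1+4\lambda^2d\,p_0/\beta^2\big)^d .$$
The logarithm of the right side is at most $C\lambda^3(\lambda+\ln p_0)$, so this fails when $C_1$ is large. Thus each worker is an individual witness fewer than $p_0$ times. Adding the counts of Steps 2 and 3, and the final batch, proves the lemma. ∎

*Theorem 2:* Suppose all teams have between $3$ and $K$ workers. For every model (1) and every truth sequence, Algorithm 1 satisfies
$$\mathrm{Reg}(B)\le(K\lambda)^{CK}\sqrt{IB}+2Rc_{\max}.$$
Moreover, with probability at least $1-e^{-\lambda}$, for every $\Delta>0$ it recruits teams of gap at least $\Delta$ in at most $(K\lambda)^{CK}I/\Delta^2$ rounds.

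*Proof:* For a round $t$ in a batch with choice $(Q,S)$, put
$$r_t=\rho\,c(S)-R+\mathcal E_{P'}(\delta_{Q,S}).$$
The choice is made before the round's errors are drawn. Also, $\rho\le R$ and the unspent budget is less than $c_{\max}$. Hence $\mathrm{Reg}(B)\le\mathbb E\sum_tr_t+Rc_{\max}$.

Assume (7), and let $S^*$ attain $\rho$. Apply Theorem 1 to the rule $\delta_{P',S^*}$, and then use Lemma 2. This gives $V_{P^\circ}(S^*)\le V_P(S^*)+\zeta$ with $0\le\zeta\lesssim e^{-\lambda/4}$. Since $P^\circ\in\mathcal C$ and $c(S^*)\ge1$, Step 2 of the algorithm ensures
$$\frac{R-V_Q(S)}{c(S)}\ge\rho-\zeta .$$
A recruited team has $c(S)\le B$. By Theorem 1,
$$r_t\le B\zeta+\mathcal E_{P'}(\delta_{Q,S})-\mathcal E_Q(\delta_{Q,S})\lesssim B^{-1/2}+d_S(P',Q).$$

Let the batch have $n$ rounds in total. If $n\ge2$, it was not completed after round $n-1$, so $d_S(P',Q)\le(\Gamma+2)\beta_{n-1}$. If $n=1$, use $d_S\le1$. In both cases,
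$$r_t\lesssim n^{-1/2}. \tag{13}$$
The batch lengths sum to at most $B$. Lemma 7 and Cauchy–Schwarz therefore give $\sum_tr_t\lesssim\sqrt{IB}$.

We always have $r_t\le Rc_{\max}+4K$. So the failure of (7) contributes at most $Be^{-\lambda}(Rc_{\max}+4K)\le Rc_{\max}+1$ to the expectation. This proves the regret bound.

Finally, $V_P(S)\le V_{P'}(S)\le\mathcal E_{P'}(\delta_{Q,S})$, so the gap of $S$ is at most $r_t$. By (13), a batch whose team has gap at least $\Delta$ has length $\lesssim\Delta^{-2}$. Lemma 7 gives the second claim. ∎

*Remark 1:* For fixed $K$ and $\Delta$, the number of rounds spent on teams of gap at least $\Delta$ is polylogarithmic in $B$. We do not claim polylogarithmic regret, because the rule used on the best team must also be learned.

### B. Lower Bounds on Regret

*Theorem 3:* Let all prices equal $1$, and let $B\ge2$ be an integer. In each setting below, every policy has the stated regret for some model (1) and some truth sequence. Here $c_1>0$ is an absolute constant.

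(a) If $\mathcal S$ consists of all $K$-subsets and $B\ge I\ge2K$, then $\mathrm{Reg}(B)\ge\sqrt{IB}/(12K^{5/2})$. This holds even if $\theta_t$ is revealed after round $t$.

(b) If $\mathcal S$ consists of all pairs of $I\ge2$ workers, then $\mathrm{Reg}(B)\ge c_1B/\ln^4B$.

(c) If absolute error replaces squared error in both the utility and the benchmark, and $\mathcal S=\{\{1,3,4\},\{2,3,4\}\}$, then $\mathrm{Reg}(B)\ge c_1B/\ln^3B$.

*Proof:* Draw the truths independently and uniformly from $[-\Theta,\Theta]$. It suffices to bound the average regret. Below, $o(1)$ refers to $\Theta\to\infty$.

*Part (a).* When all scales equal $1$, some worker $j$ is recruited at most $KB/I\le B/2$ times in expectation. Change this worker's variance to $1/(1+\gamma)$, where $\gamma=\sqrt{I/(2KB)}$.

Each report of $j$ contributes at most $(\gamma-\ln(1+\gamma))/2\le\gamma^2/4$ to the relative entropy of the old history with respect to the new one, even if the truths are revealed. The total is at most $1/8$. By Pinsker's inequality, $j$ is recruited at most $3B/4$ times in expectation in the new model.

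By Lemma 1(a), every round has regret at least $-o(1)$. A round without $j$ has regret at least
$$\frac1K-\frac1{K+\gamma}-o(1)\ge\frac{\gamma}{2K^2}-o(1).$$
The total is at least $B\gamma/(8K^2)-o(1)$, which proves (a).

*Two indistinguishable models.* Put $N=\lceil\log_2(4B)\rceil$, and let $0<s\le1/2$. For $\alpha\in\{0,\frac12\}$, let $G^\alpha$ be the law of
$$\xi=s\,b\,\sin\frac{\pi(k+\alpha)}N,$$
where $b$ and $k$ are independent and uniform on $\{0,1\}$ and $\{0,\dots,N-1\}$. For $m<N$, the power $\sin^{2m}x$ is a trigonometric polynomial of degree $m$ in $2x$. Hence $\mathbb E\xi^{2m}$ does not depend on $\alpha$.

The first model gives workers $1$ and $2$ the laws $G^0$ and $G^{1/2}$. The second model exchanges them. All other workers have scale $1$. The disagreement of team $\{1,2\}$ has the same law in both models.

Consider a team made of one of these two workers and $i\in\{1,2\}$ others. Its disagreement consists of the differences among the others and, independently, a variable distributed as a mixture of $N(0,\xi^2+1/i)$. Let $\psi_v$ be the $N(0,v)$ density. For $v\ge1/2$, the heat equation and the $L^2$ norm of the Hermite polynomials give
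$$\|\partial_v^N\psi_v\|_1\le(2v)^{-N}\sqrt{(2N)!}\le2^NN! .$$
Expand in $\xi^2$ by Taylor's theorem. The first $N$ terms agree, so the two disagreement laws are within TV $(2s^2)^N\le1/(4B)$.

By Lemma 1(b) and a round-by-round coupling, the histories in the two models are within TV $1/2$ for large $\Theta$, in both (b) and (c). Each one-round regret is at least $-o(1)$. Suppose that, for every team and estimator, the two one-round regrets sum to at least $2\kappa-o(1)$. Then one of the two models has total regret at least $B\kappa/2-o(1)$. It remains to find $\kappa$.

*Part (b).* Take $s=1/2$, and put $v=\mathbb E\xi^2$ and $\bar\varepsilon=(\varepsilon_1+\varepsilon_2)/2$. In either model,
$$V(\{1,2\})=v/2-\kappa,\qquad\kappa=\mathbb E\big[\mathbb E[\bar\varepsilon\mid\varepsilon_1-\varepsilon_2]^2\big].$$
Every other team has optimal MSE at least $v/(1+s^2)\ge v/2$, even if the scales are revealed.

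The map $(\varepsilon_1,\varepsilon_2)\mapsto(-\varepsilon_2,-\varepsilon_1)$ exchanges the models, preserves the difference, and negates $\bar\varepsilon$. Under the equal mixture of the models, the best rule for $\{1,2\}$ is therefore the average, with MSE $v/2$. By Lemma 1(a), the two one-round regrets always sum to at least $2\kappa-o(1)$.

Let $\varphi_1$ and $\varphi_2$ correspond to $G^0$ and $G^{1/2}$. By Cauchy–Schwarz, for every $\omega$,
$$\kappa\ge\big|\mathbb E\,\bar\varepsilon e^{\mathrm i\omega(\varepsilon_1-\varepsilon_2)}\big|^2=\tfrac14\big(\varphi_1'\varphi_2-\varphi_1\varphi_2'\big)(\omega)^2 .$$
Put $\omega_0=2N/s$. The atom at zero gives $\varphi_1(\omega_0)\ge\frac12+\frac1{2N}$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
$$\varphi_2(\omega_0)\le\frac12+\frac1N\sum_{k\ge0}e^{-2(2k+1)^2}\le\frac12+\frac1{4N}.$$
Thus $\ln(\varphi_1/\varphi_2)$ increases by at least $1/(4N)$ over $[0,\omega_0]$, and its derivative is at least $s/(8N^2)$ somewhere. Both $\varphi_1$ and $\varphi_2$ are at least $1/2$, so $\kappa\ge s^2/(4096N^4)$. This proves (b).

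*Part (c).* Take $s=1/(2N)$. Summing the sines gives
$$\mathbb E_{G^{1/2}}\xi-\mathbb E_{G^0}\xi=\frac s{2N}\tan\frac\pi{4N}\ge\frac{\pi s}{8N^2}.$$
Consider a team whose special worker has scale $\xi$. Publishing that worker's report gives mean absolute error $\sqrt{2/\pi}\,\mathbb E\xi$. Even with $\xi$ revealed, no rule does better than
$$\sqrt{2/\pi}\;\mathbb E\frac{\xi}{\sqrt{1+2\xi^2}}\ge\sqrt{2/\pi}\,(\mathbb E\xi-s^3).$$
Since $s^3=s/(4N^2)$, the team with law $G^0$ is better than the other by at least
$$\sqrt{2/\pi}\,\Big(\frac\pi8-\frac14\Big)\frac1{2N^3}.$$
Each team is the worse one in one of the two models. By Lemma 1(a), we may take $2\kappa$ equal to this difference, which proves (c). ∎

*Remark 2:* The two laws above have characteristic functions that differ by at least $1/(4N)$. Yet, in a team with two unit-variance Gaussian workers, their disagreement laws are within TV $2^{-N}$. So this team cannot reveal an individual error distribution at any polynomial rate, although Theorem 2 applies to it. Also, (b) is not a failure of identifiability: for $I\ge3$, the pairwise products $\varphi_j\varphi_k$ determine every $\varphi_j$.

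## VII. Conclusion

For independent Gaussian scale mixture errors with bounded scales, known prices, squared loss, and teams of $3$ to a fixed $K$ workers, the worst-case regret against the best team and the best nonlinear rule is $\sqrt{IB}$ up to logarithmic factors. In this sense, ground-truth feedback is worth at most a polylogarithmic factor. With teams of two, or with absolute loss, the regret can be almost linear.

The result is information-theoretic, and we report no simulations. The policy searches over all candidate models and teams, and its logarithmic factor has an exponent proportional to $K$, which comes from Lemma 4. An efficient policy, polynomial dependence on $K$, and the inclusion of delays and strategic bids remain open.

## References

[1] J. Liu, J. Shao, M. Sheng, Y. Xu, T. Taleb, and N. Shiratori, "Mobile crowdsensing ecosystem with combinatorial multi-armed bandit-based dynamic truth discovery," *IEEE Trans. Mobile Comput.*, 2024.

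[2] Q. Li, Y. Li, J. Gao, B. Zhao, W. Fan, and J. Han, "Resolving conflicts in heterogeneous data by truth discovery and source reliability estimation," in *Proc. SIGMOD*, 2014.

[3] R. Meir, O. Amir, O. Ben-Porat, T. Ben-Shabat, G. Cohensius, and L. Xia, "Frustratingly easy truth discovery," in *Proc. AAAI*, 2023.

[4] F. E. Grubbs, "On estimating precision of measuring instruments and product variability," *J. Amer. Statist. Assoc.*, 1948.

[5] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," arXiv:2312.02417.

[6] Y. Han, A. Shetty, and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499.

[7] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, 1967.

[8] T. Li and Q. Vuong, "Nonparametric estimation of the measurement error model using multiple indicators," *J. Multivariate Anal.*, 1998.

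[9] K. Kato, Y. Sasaki, and T. Ura, "Inference based on Kotlarski's identity," arXiv:1808.09375.

[10] N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan, "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," arXiv:1911.05970.

[11] J. Tachella, M. Davies, and L. Jacques, "UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate," arXiv:2409.01985.

[12] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[13] G. Gao, J. Wu, M. Xiao, and G. Chen, "Combinatorial multi-armed bandit based unknown worker recruitment in heterogeneous crowdsensing," in *Proc. INFOCOM*, 2020.

[14] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

[15] A. Verma, M. K. Hanawal, C. Szepesvári, and V. Saligrama, "Online algorithm for unsupervised sensor selection," arXiv:1901.04676.

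[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NeurIPS*, 2013.

[17] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[20] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, 1939.

[21] M. A. Girshick and L. J. Savage, "Bayes and minimax estimates for quadratic loss functions," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951.
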